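\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sech}{\mathrm{sech}}

\begin{document}

\title{Cusp versus spontaneous replica symmetry breaking in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the second cumulant of the free energy of the Sherrington-Kirkpatrick model for two replicas placed in different positive uniform fields, at any positive temperature. Using Lopatto's recent description of the Parisi measure in a field, we then prove that, off the de Almeida-Thouless line, replica symmetry is spontaneously broken if and only if the mixed derivative of this cumulant has a cusp. As in the functional renormalization group, the thermodynamic limit is taken before the two fields are brought together. The cusp is linear, and we express its amplitude through the Parisi solution. The limiting sample-to-sample fluctuation of the magnetization curve thus has a smooth covariance in the replica-symmetric phase and is locally Brownian in the spin-glass phase.
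\end{abstract}

\maketitle

\section{Introduction}

Glassy behavior in disordered systems is diagnosed in two quite different ways. In mean-field spin-glass theory, all replicas feel the same source, and the glass phase is the one in which their permutation symmetry breaks spontaneously \cite{AT,Parisi}. In the functional renormalization group (FRG), each replica has its own source. One then follows the cumulants of the free energy as functions of these sources, and the signal is a cusp that forms when two of them approach each other \cite{Fisher,TT}. Whether spontaneous replica symmetry breaking (RSB) can be read off from such an explicit breaking is a natural question, raised for elastic manifolds by Balents, Bouchaud and M\'ezard \cite{BBM}.

For manifolds with infinitely many components, Le Doussal, Wiese and M\"uller answered it by replica calculations \cite{LW,LMW}. They found a linear cusp when the Parisi solution is marginally stable. Mouhanna and Tarjus \cite{MT} asked whether the connection is more general, with spin glasses among the intended applications. They showed formally that the operator whose zero mode allows a cusp is the replicon of the replica-symmetric solution. This locates a common threshold. It does not say whether a cusp actually forms, what its exponent is, or whether it persists inside the glass phase, where the replica-symmetric solution no longer describes the system.

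Here we settle these questions for the Sherrington-Kirkpatrick (SK) model \cite{SK}, at all positive temperatures and all positive fields off the de Almeida-Thouless (AT) line. Let $W_N(h)$ be the logarithm of the partition function in the field $h$. We obtain a closed formula for
\begin{equation}
W_2(h_1,h_2)=\lim_{N\to\infty}N^{-1}\Cov\big(W_N(h_1),W_N(h_2)\big).
\label{W2}
\end{equation}
Its mixed derivative $\Delta=\partial_{h_1}\partial_{h_2}W_2$ is the two-replica function $\widetilde G^{[0]}$ of Ref.~\cite{MT} at zero momentum. We prove that $\Delta$ is smooth in the replica-symmetric phase, while at every point of the spin-glass phase
\begin{equation}
\Delta(h_1,h_1)+\Delta(h_2,h_2)-2\Delta(h_1,h_2)=A(h_1)\,|h_1-h_2|+O\big((h_1-h_2)^2\big),\qquad A>0 .
\label{cusp}
\end{equation}

The closest rigorous work concerns equal sources. Chen, Dey and Panchenko \cite{CDP} computed $W_2(h,h)$ and proved a central limit theorem, using Chen's results on disorder chaos \cite{Chen13,Chen17}. Our derivation of $W_2$ extends theirs, and also uses a bound from Ref.~\cite{Chen14}. The main difficulty comes afterwards. The cusp is a jump in a third derivative of $W_2$, and $W_2$ depends on the sources through two Parisi measures. These solve a free-boundary problem and are marginally stable on their whole support. We have to show that they contribute no singularity of their own, and that the amplitude never vanishes. We do so by proving that the Parisi solution is real analytic in the field throughout the spin-glass phase. This step relies on a recent preprint of Lopatto \cite{Lop}, whose theorem is quoted below.

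Section II fixes the notation and states the results that we borrow. The second cumulant is computed in section III. In section IV we establish the regularity of the Parisi solution and prove the main result, Theorem~\ref{main}. Section V draws the consequences for the magnetization curve and states the limits of the analysis. Two technical steps are given in the appendices.

\section{Parisi formalism with sources}

Fix $0<\beta<\infty$. With independent standard Gaussian couplings $g_{ij}$, let
\begin{equation}
H(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^N g_{ij}\sigma_i\sigma_j,\qquad
W_N(h)=\ln\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)+h\sum_i\sigma_i}.
\end{equation}
The overlap of two configurations is $R=\sigma\cdot\sigma'/N$. Throughout, $h>0$, $z$ is a standard Gaussian variable, and $\|\cdot\|$ is the $L^2$ norm of a function of $z$.

For a measurable $\alpha:[0,1]\to[0,1]$, let $\Phi=\Phi_\alpha$ and $X$ solve
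\begin{align}
&\partial_s\Phi+\tfrac{\beta^2}{2}\big(\Phi''+\alpha\,\Phi'^2\big)=0,\qquad \Phi(1,x)=\ln(2\cosh x),\label{PDE}\\
&dX_s=\beta^2\alpha(s)\Phi'(s,X_s)\,ds+\beta\,dB_s,\qquad X_0=h,
\end{align}
where primes on $\Phi$ are $x$-derivatives and $B$ is a Brownian motion. Evaluating $\Phi$ at $(s,X_s)$, set
\begin{equation}
V_s=\Phi',\qquad \Gamma(s)=\E V_s^2,\qquad F(s)=\E\,\Phi'''^2,\qquad G(s)=\E\,\Phi''^3 .
\end{equation}
We use four known results.

\emph{(a) Regularity} \cite{AC1,JT}; see Lemmas 2.1 and 3.1 of Ref.~\cite{Lop} for this form. The function $\Phi$ is even in $x$, $\Phi'\to\pm1$ as $x\to\pm\infty$, and $\Phi''$ lies between two positive multiples of $\sech^2x$. Each $x$-derivative of positive order is bounded. The constants do not depend on $\alpha$. The solution and its derivatives are Lipschitz functions of $\alpha\in L^1$ in the uniform norm. By It\^o's formula, $dV_s=\beta\Phi''dB_s$ and
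\begin{align}
\Gamma'&=\beta^2\E\,\Phi''^2,& \Gamma''&=\beta^4(F-2\alpha G),\label{Ito1}\\
F'&=\beta^2\E\big(\Phi''''^2-6\alpha\Phi''\Phi'''^2\big),& G'&=3\beta^2\E\big(\Phi''\Phi'''^2-\alpha\Phi''^4\big).\label{Ito2}
\end{align}
Clearly $G>0$. Also $F(s)>0$ for $s>0$, since $X_s$ has a positive density and $\Phi''$ is not constant.

\emph{(b) The Parisi formula} \cite{Guerra,Tal}. As $N\to\infty$,
\begin{equation}
N^{-1}\E W_N(h)\to p(h)=\min_\alpha\Big\{\Phi_\alpha(0,h)-\tfrac{\beta^2}{2}\int_0^1 s\,\alpha(s)\,ds\Big\},
\end{equation}
where $\alpha$ ranges over distribution functions of probability measures on $[0,1]$. The minimizer $\alpha_h$, with measure $\mu_h$ and solution $\Phi_h$, is unique \cite{AC2}. On the support of $\mu_h$ one has $\Gamma(s)=s$ and $\Gamma'(s)\le1$ (Ref.~\cite{Chen17}, Proposition 1). Since $\Gamma(0)>0$, the lowest point $q=q(h)$ of the support is positive.

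\emph{(c) Disorder chaos} (Ref.~\cite{Chen13}; Ref.~\cite{Chen17}, Theorem 9). Take two systems in the same field $h>0$, whose couplings have correlation $t\in(0,1)$. The overlap of a Gibbs sample of one with a Gibbs sample of the other converges in probability to a constant $q^*\in(0,q(h))$.

\emph{(d) Structure of the Parisi measure} (Ref.~\cite{Lop}, Theorem 1.1). If $h>0$ and $\mu_h$ is not a point mass, its support is an interval $[q_-,q_+]\subset(0,1)$. It has a smooth density in the interior, an atom at $q_-$, and an atom of mass greater than $3/8$ at $q_+$.

As $\alpha_h$ vanishes below $q$, the variable $X_q$ has the law of $h+\beta\sqrt q\,z$. We define
\begin{equation}
f_h(x)=\Phi_h'(q,x),\qquad m_h(z)=f_h(h+\beta\sqrt q\,z),\qquad \lambda(h)=1-\beta^2\E f_h'(X_q)^2 .
\end{equation}
By (b), $\|m_h\|^2=q$ and $\lambda\ge0$. The number $\lambda$ is the replicon eigenvalue at the bottom of the Parisi hierarchy. For a point mass, $f_h=\tanh$ and $\lambda$ is the eigenvalue of de Almeida and Thouless.

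We call the field $h$ \emph{broken} if $\mu_h$ is not a point mass. If it is a point mass, we call $h$ \emph{stable} when $\lambda>0$, and an \emph{AT field} when $\lambda=0$. For a broken field, $q=q_-$, and (b), (d) and Eq.~(\ref{Ito1}) give
\begin{equation}
\Gamma(s)=s,\qquad \Gamma'(s)=1,\qquad \alpha_h(s)=\frac{F(s)}{2G(s)}\qquad(q_-\le s<q_+).
\label{marginal}
\end{equation}
In particular, $\lambda=0$ at every broken field.

\section{Explicit RSB solution for the second cumulant}

Given $h_1,h_2>0$, write $q_j,f_j,\Phi_j$ for the corresponding quantities and put $\bar q=\sqrt{q_1q_2}$. For $|u|\le\bar q$, let $(X^1,X^2)$ be Gaussian with means $h_j$, variances $\beta^2q_j$ and covariance $\beta^2u$. Define
\begin{equation}
\mathcal C(u)=\Cov\big(\Phi_1(q_1,X^1),\Phi_2(q_2,X^2)\big),\qquad \psi(u)=\E f_1(X^1)f_2(X^2).
\end{equation}
Gaussian integration by parts gives $\mathcal C'=\beta^2\psi$ and $\psi'=\beta^2\E f_1'(X^1)f_2'(X^2)$. By the Cauchy-Schwarz inequality and $\lambda\ge0$,
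\begin{equation}
|\psi|\le\bar q,\qquad 0<\psi'(u)<1\quad\text{for }|u|<\bar q .
\label{contraction}
\end{equation}
The last inequality is strict because the Gaussian pair is nondegenerate and the $f_j'$ are not constant. For each $t\in[0,1]$, the equation
\begin{equation}
u=\psi(tu)
\label{SD}
\end{equation}
therefore has a unique solution $u_t\in[-\bar q,\bar q]$, continuous in $t$. It is positive because $\psi(0)=\Phi_1'(0,h_1)\Phi_2'(0,h_2)>0$.

\begin{theorem}\label{cov}
For all $\beta>0$ and $h_1,h_2>0$, the limit (\ref{W2}) exists and
\begin{equation}
W_2(h_1,h_2)=\max_{|u|\le\bar q}\Big\{\mathcal C(u)-\frac{\beta^2u^2}{2}\Big\}.
\label{var}
\end{equation}
The process $N^{-1/2}(W_N(h)-\E W_N(h))$, $h>0$, converges in finite-dimensional distributions to a centered Gaussian process $\mathcal W$ with covariance $W_2$.
\end{theorem}

The expression in braces plays the role of the two-replica part of the two-particle irreducible functional of Ref.~\cite{MT}. Its stationarity condition is Eq.~(\ref{SD}) at $t=1$. For equal fields, its second derivative at $u=q$ is $-\beta^2\lambda$. Equation~(\ref{var}) holds on both sides of the instability, and does not use (d).

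\emph{Proof.} Fix $t\in(0,1)$. Let $g,g^1,g^2$ be independent coupling arrays. Sample $\sigma^j$ from the system with field $h_j$ and couplings $\sqrt t\,g+\sqrt{1-t}\,g^j$, and let $R$ be the overlap of $\sigma^1$ and $\sigma^2$. We first show that $R\to u_t$ in probability.

Conditionally on $g$, the two samples are independent. Let $b_j$ and $K_j$ be the conditional mean and covariance matrix of $\sigma^j/\sqrt N$. Then
\begin{equation}
\E(R\,|\,g)=b_1\cdot b_2,\qquad \mathrm{Var}(R\,|\,g)=b_1\cdot K_2b_1+b_2\cdot K_1b_2+\mathrm{Tr}\,K_1K_2 .
\label{condvar}
\end{equation}
Apply these identities first to two conditionally independent copies of $\sigma^j$. By (c), their overlap tends to some $q_j^*<q_j$. Hence $|b_j|^2\to q_j^*$ and $\mathrm{Tr}\,K_j^2\to0$ in probability. Returning to the pair $\sigma^1,\sigma^2$, we see that its conditional variance tends to zero. So $|R|\le\sqrt{q_1^*q_2^*}+o(1)<\bar q$ with probability tending to one.

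In the remaining range we use a bound proved in Appendix A. For every possible overlap $u$ with $|u|\le\bar q$,
\begin{equation}
\frac1N\,\E\ln\sum_{R=u}e^{\mathcal H_1(\sigma^1)+\mathcal H_2(\sigma^2)}\le p(h_1)+p(h_2)-\tfrac12\big(\psi(tu)-u\big)^2,
\label{GT}
\end{equation}
where $\mathcal H_j$ is the full Hamiltonian of system $j$, field included. The logarithm in Eq.~(\ref{GT}) and the two unconstrained free energies are Lipschitz functions of the Gaussian couplings, with constants $O(\sqrt N)$. There are at most $N+1$ values of $u$. Gaussian concentration and (b) thus show that the event $\{|R|\le\bar q,\ |R-u_t|>\eta\}$ has vanishing probability for each $\eta>0$. This proves $R\to u_t$.

Next recall the identity $\Cov(P,P')=\int_0^1\E\,\nabla P(g)\cdot\nabla P'(g_t)\,dt$ for functions of the couplings, where $g_t$ has correlation $t$ with $g$ \cite{Chat,CDP}. For $P=W_N(h_1)$ and $P'=W_N(h_2)$, the scalar product equals $N\beta^2\langle R^2\rangle_t/2$, with $\langle\cdot\rangle_t$ the Gibbs average over the two systems. Dominated convergence gives
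\begin{equation}
W_2=\frac{\beta^2}{2}\int_0^1u_t^2\,dt .
\end{equation}
The function $\max_u\{\mathcal C(tu)-\beta^2tu^2/2\}$ vanishes at $t=0$. For $t>0$ its maximizer is $u_t$, so its $t$-derivative is $\beta^2u_t^2/2$. This yields Eq.~(\ref{var}).

Finally, take finitely many fields $h_j$ and real numbers $\theta_j$. Let $Z=N^{-1/2}\sum_j\theta_j(W_N(h_j)-\E W_N(h_j))$ and $\varphi_N(k)=\E e^{ikZ}$. The same identity, applied to $e^{ikZ}$ and $Z$, gives
\[
\varphi_N'(k)=-k\,\varphi_N(k)\sum_{j,l}\theta_j\theta_lW_2(h_j,h_l)+o(1),
\]
locally uniformly in $k$. Hence $Z$ is asymptotically Gaussian with the stated variance. \hfill$\square$

\section{Stability and the cusp}

\subsection{Field dependence of the Parisi solution}

\begin{proposition}\label{reg}
The stable fields and the broken fields form open subsets of $(0,\infty)$. On both, $q(h)$ is real analytic and $m_h(z)$ is $C^\infty$ in $(h,z)$. Each derivative of $m_h(z)$ has polynomial growth in $z$, locally uniformly in $h$. On the broken set, the endpoints $q_\pm$ are real analytic in $h$. So is the function $a(\tau)=\alpha_h(q_-+\tau(q_+-q_-))$, extended by continuity to $\tau=1$ and viewed as an element of $C[0,1]$.
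\end{proposition}

\emph{Proof. Step 1: continuity.} Let $h_n\to h>0$. By compactness and uniqueness of the minimizer, $\alpha_{h_n}\to\alpha_h$ in $L^1$. Drive the diffusions by the same Brownian motion. Then (a) and Gronwall's lemma show that $\Gamma,\Gamma',F$ and $G$ converge uniformly in $s$.

Suppose that the $h_n$ are broken, and pass to a subsequence along which $q_\pm(h_n)\to s_\pm$. From Eq.~(\ref{marginal}), $\Gamma(s_-)=s_-$ and $\Gamma'(s_-)=1$. In particular $s_->0$. The atom at $q_-(h_n)$ then has a mass tending to $F(s_-)/2G(s_-)>0$, and the atom at $q_+(h_n)$ has mass above $3/8$. Therefore $s_-$ and $s_+$ are atoms of $\mu_h$. As $\mu_h$ is carried by $[s_-,s_+]$, they are the extreme points of its support. It follows that $\lambda(h)=0$.

A stable field is thus not a limit of broken fields. Near it, the Parisi measures are point masses and $q$ and $\lambda$ are continuous, so the stable set is open. The broken set is open because a limit of point masses is a point mass. On that set, the argument above and Eq.~(\ref{marginal}) show that $(a,q_-,q_+)$ is continuous in $h$, with values in $C[0,1]\times\mathbb R^2$.

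\emph{Step 2: stable fields.} Here $q=\E\tanh^2(h+\beta\sqrt q\,z)$. The $q$-derivative of the right-hand side is
\[
\beta^2\,\E\big(\sech^4X_q-2\tanh^2X_q\,\sech^2X_q\big)<1 .
\]
The implicit function theorem gives the claims.

\emph{Step 3: a closed system for broken fields.} Regard $\omega=(a,q_-,q_+)$ as a free parameter near its value at a given broken field. Define $\alpha$ to be $0$ on $[0,q_-)$, $a((s-q_-)/(q_+-q_-))$ on $[q_-,q_+)$, and $1$ on $[q_+,1]$. The two atoms ensure that $0<a<1$ in a neighborhood. This $\alpha$ need not be monotone. With $F$ and $G$ written as functions of $\tau$, put
\begin{equation}
\mathcal F(\omega,h)=\Big(a-\frac{F}{2G},\ \Gamma(q_-)-q_-,\ \Gamma'(q_-)-1\Big)\in C[0,1]\times\mathbb R^2 .
\end{equation}
The Parisi solution is a zero of $\mathcal F$, by Eq.~(\ref{marginal}).

Appendix B shows that $\mathcal F$ is real analytic and that $F/2G$ is an analytic map into $C^1[0,1]$. Since $C^1[0,1]$ embeds compactly in $C[0,1]$, the derivative $D_\omega\mathcal F$ is the identity plus a compact operator. It is therefore invertible if it is injective.

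\emph{Step 4: injectivity.} We use the argument by which Auffinger and Chen proved strict convexity \cite{AC2}. Let $\alpha$ and $\tilde\alpha$ be piecewise continuous with values in $[0,1]$. Let $X,V,\Gamma$ correspond to $\alpha$, and set
\[
Z=\beta^2\int_0^1(\tilde\alpha-\alpha)V_s\,ds,\qquad |Z|\le\beta^2 .
\]
Apply It\^o's formula to $\Phi_{\tilde\alpha}$ along the process with drift $\beta^2\tilde\alpha V_s$ and noise $\beta\,dB_s$. Its drift is $\frac{\beta^2}{2}\tilde\alpha\,[V_s^2-(V_s-\Phi_{\tilde\alpha}')^2]$. Hence
\[
\Phi_{\tilde\alpha}(0,h)\ge\E\ln\big(2\cosh(X_1+Z)\big)-\frac{\beta^2}{2}\int_0^1\tilde\alpha\,\Gamma\,ds,
\]
with equality if $\tilde\alpha=\alpha$. Taylor's formula gives
\[
\ln\cosh(x+Z)\ge\ln\cosh x+Z\tanh x+c_\beta Z^2\sech^2x,\qquad c_\beta=\tfrac12e^{-2\beta^2}.
\]
Since $V$ is a martingale with $V_1=\tanh X_1$, we have $\E Z\tanh X_1=\beta^2\int(\tilde\alpha-\alpha)\Gamma$. Thus
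\[
\Phi_{\tilde\alpha}(0,h)-\Phi_\alpha(0,h)\ge\frac{\beta^2}{2}\int_0^1(\tilde\alpha-\alpha)\Gamma\,ds+c_\beta\,\E Z^2\sech^2X_1 .
\]
Exchange the roles of $\alpha$ and $\tilde\alpha$, drop the last term, and add the two inequalities:
\begin{equation}
c_\beta\,\E Z^2\sech^2X_1\le\frac{\beta^2}{2}\int_0^1(\tilde\alpha-\alpha)(\tilde\Gamma-\Gamma)\,ds .
\label{mono}
\end{equation}

Now let $\omega$ be the Parisi solution and let $\dot\omega=(\dot a,\dot q_-,\dot q_+)$ lie in the kernel of $D_\omega\mathcal F$. Take for $\tilde\alpha$ the function with parameter $\omega+\epsilon\dot\omega$, so that $\mathcal F=O(\epsilon^2)$ there. By Eq.~(\ref{Ito1}), $\tilde\Gamma''=O(\epsilon^2)$ on the perturbed interval. The two scalar components of $\mathcal F$ then show that $\tilde\Gamma-s$ and $\tilde\Gamma'-1$ are $O(\epsilon^2)$ on it. As $\tilde\Gamma''$ is bounded everywhere, $\tilde\Gamma-s=O(\epsilon^2)$ also within distance $O(\epsilon)$ of this interval. The same holds for $\Gamma-s$ near $[q_-,q_+]$.

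The difference $\tilde\alpha-\alpha$ vanishes outside the two intervals when $\epsilon$ is small. Its $L^1$ norm is $O(\epsilon)$, because $a=F/2G$ is of class $C^1$. So the right-hand side of Eq.~(\ref{mono}) is $O(\epsilon^3)$.

As $\epsilon\to0$, the signed measure $\epsilon^{-1}(\tilde\alpha-\alpha)\,ds$ converges against continuous functions to
\begin{equation}
\nu=\Big[\dot a(\tau)-a'(\tau)\frac{(1-\tau)\dot q_-+\tau\dot q_+}{q_+-q_-}\Big]\mathbf 1_{[q_-,q_+]}\,ds-a(0)\,\dot q_-\,\delta_{q_-}-(1-a(1))\,\dot q_+\,\delta_{q_+}.
\label{nu}
\end{equation}
Divide Eq.~(\ref{mono}) by $\epsilon^2$ and use Fatou's lemma. We find that $\int V_s\,\nu(ds)=0$ almost surely. The variance of this random variable is $\int_0^1\nu((s,1])^2\,\Gamma'(s)\,ds$, and $\Gamma'>0$. Hence $\nu=0$. The atoms in Eq.~(\ref{nu}) give $\dot q_\pm=0$, and the density then gives $\dot a=0$.

\emph{Step 5: conclusion.} The analytic implication of invertibility, by the implicit function theorem, is that the nearby zeros of $\mathcal F$ form a single analytic branch $\omega(h)$. By Step 1, the Parisi solutions for nearby fields lie on it. The statement about $m_h$ follows from Eq.~(\ref{mh}) in Appendix B. \hfill$\square$

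\subsection{Smooth and cuspy solutions}

For a stable or broken field, we can now define
\begin{equation}
w_h=\partial_hm_h-\frac{\E(m_h\,\partial_hm_h)}{q}\,m_h .
\end{equation}
This is the response of $m_h$ to the field, with the component that merely rescales it removed. We also set $\delta=h_1-h_2$ and
\begin{equation}
W_2^{\rm reg}(h_1,h_2)=\mathcal C(\bar q)-\frac{\beta^2\bar q^2}{2},
\end{equation}
the value of the functional in Eq.~(\ref{var}) for perfectly correlated $X^1$ and $X^2$.

\begin{theorem}\label{main}
Let $\beta>0$, and let $I\subset(0,\infty)$ be an open interval containing no AT field, so that its points are all stable or all broken. Then $w_h\ne0$ on $I$. On $I\times I$, the function $W_2^{\rm reg}$ is $C^\infty$, while $W_2$ is $C^2$, and $C^\infty$ off the diagonal. Near the diagonal:

(i) If $I$ is stable, then $W_2=W_2^{\rm reg}+\delta^4\,b(h_1,h_2)$, where $b$ is $C^\infty$ and
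\begin{equation}
b(h,h)=\frac{\beta^2\|w_h\|^4}{8\lambda(h)} .
\label{stableb}
\end{equation}

(ii) If $I$ is broken, then $W_2=W_2^{\rm reg}+|\delta|^3\,b(|\delta|,h_1,h_2)$, where $b$ is $C^\infty$ and $b(0,h,h)=A(h)/12$, with
\begin{equation}
A(h)=\frac{4\,\|w_h\|^3}{\sqrt{\E\,\Phi_h'''(q,X_q)^2}}>0 .
\label{A}
\end{equation}
In this case Eq.~(\ref{cusp}) holds, locally uniformly in $I$.

Consequently, at a positive field that is not an AT field, replica symmetry is spontaneously broken if and only if $\Delta$ fails to be differentiable at the corresponding point of the diagonal.
\end{theorem}

By Eq.~(\ref{marginal}), the expectation under the square root equals $2\mu_h(\{q\})\,G(q)$. The amplitude therefore involves the weight of the lowest overlap in the Parisi measure.

\subsection{Proof of equivalence}

Let $v_h=m_h/\sqrt q$. Then $\|v_h\|=1$ and $\partial_hv_h=w_h/\sqrt q$. The function $m_h$ has a positive $z$-derivative, tends to $1$ as $z\to+\infty$, and vanishes exactly at
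\begin{equation}
z_0(h)=-\frac{h}{\beta\sqrt q}.
\end{equation}
Thus $v_h$ determines $q$ through its limit at infinity, and then $h$ through its zero. Distinct fields have distinct $v_h$.

The infinitesimal version of this remark gives $w_h\ne0$. Suppose that $\partial_hm_h$ is a multiple of $m_h$. By (a), $1-m_h(z)\le Ce^{-cz}$ for $z>0$, locally uniformly in $h$. By Proposition~\ref{reg}, $\partial_h^2m_h$ has polynomial growth. Taylor's formula in $h$, with step $e^{-cz/2}$, shows that $\partial_hm_h(z)\to0$ as $z\to+\infty$. The multiple must then be zero. It follows that $dq/dh=2\,\E(m_h\partial_hm_h)=0$. Differentiating $m_h(z_0(h))=0$ also gives $dz_0/dh=0$. This is impossible, since $dq/dh=0$ implies $dz_0/dh=-1/(\beta\sqrt q)$.

We now rewrite Eq.~(\ref{var}). Let $z_1,z_2$ be standard Gaussian variables with correlation $\rho$, and put
\[
\gamma_{jl}(\rho)=\E\,v_{h_j}(z_1)\,v_{h_l}(z_2).
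\]
Its $k$th derivative in $\rho$ is obtained by differentiating both factors $k$ times in $z$. By Proposition~\ref{reg}, $\gamma_{jl}$ is therefore smooth on $[-1,1]\times I\times I$, up to the boundary. We have $\psi(\bar q\rho)=\bar q\,\gamma_{12}(\rho)$ and $\mathcal C(0)=0$, so
\[
W_2^{\rm reg}=\beta^2\bar q^2\Big(\int_0^1\gamma_{12}\,d\rho-\frac12\Big)
\]
is smooth. Define $E(y)=\gamma_{12}(1-y)-(1-y)$. By section III, $E$ has a unique zero $y_*=1-u_1/\bar q\in[0,1)$, and
\begin{equation}
W_2-W_2^{\rm reg}=-\beta^2\bar q^2\int_0^{y_*}E(y)\,dy .
\label{sing}
\end{equation}

If $h_1\ne h_2$, the unit vectors $v_{h_1}$ and $v_{h_2}$ differ, so $E(0)<0$ and $y_*>0$. By Eq.~(\ref{contraction}), $E'(y_*)>0$. Hence $y_*$ and $W_2$ are smooth off the diagonal.

Near the diagonal we use the polarization identity
\begin{equation}
\gamma_{12}=\tfrac12(\gamma_{11}+\gamma_{22})-\tfrac12\delta^2e,\qquad
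e=\delta^{-2}\,\E\big[(v_{h_1}-v_{h_2})(z_1)\,(v_{h_1}-v_{h_2})(z_2)\big].
\label{polar}
\end{equation}
The function $e(y;h_1,h_2)$ is smooth, and $e_0:=e(0;h,h)=\|w_h\|^2/q>0$. For a single field $h_j$, we have $\|\partial_zv\|^2=1-\lambda$ and $\|\partial_z^2v\|^2=\kappa$, where $\kappa=\beta^4qF(q)>0$. Therefore
\begin{equation}
\gamma_{jj}(1-y)-(1-y)=\lambda(h_j)\,y+\tfrac12\kappa(h_j)\,y^2+O(y^3).
\label{one}
\end{equation}
The two phases differ through the linear term of this expansion.

\emph{Stable fields.} Equations (\ref{polar}) and (\ref{one}) give $E=y\,\ell-\delta^2e/2$, where $\ell$ is smooth and $\ell(0;h,h)=\lambda(h)>0$. The equation $E=0$ reads $2y\ell/e=\delta^2$. Its left-hand side vanishes at $y=0$ and has positive slope there. So $y_*=\delta^2Y(h_1,h_2)$, with $Y$ smooth and $Y(h,h)=e_0/2\lambda$. Substituting $y=\theta y_*$ in Eq.~(\ref{sing}) gives $\delta^4$ times a smooth function. Its diagonal value is $\beta^2q^2e_0^2/8\lambda$, which proves (i).

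\emph{Broken fields.} Now $\lambda$ vanishes identically on $I$. Hence $E=(y^2k-\delta^2e)/2$, where $k$ is smooth and $k(0;h,h)=\kappa$. For $y\ge0$, the equation $E=0$ reads
\begin{equation}
y\sqrt{k/e}=|\delta| .
\end{equation}
Thus $y_*=|\delta|\,Y(|\delta|,h_1,h_2)$, with $Y$ smooth and $Y(0,h,h)=\sqrt{e_0/\kappa}$. Equation (\ref{sing}) now gives $|\delta|^3b(|\delta|,h_1,h_2)$, with $b$ smooth and
\[
b(0,h,h)=\frac{\beta^2q^2e_0^{3/2}}{3\sqrt\kappa}=\frac{\|w_h\|^3}{3\sqrt{F(q)}}=\frac{A(h)}{12}.
\]
This function is $C^2$, and it is smooth on each side of the diagonal up to the boundary. Since $\partial_{h_1}\partial_{h_2}|\delta|^3=-6|\delta|$,
\begin{equation}
\Delta=\partial_{h_1}\partial_{h_2}W_2^{\rm reg}-\tfrac12A(h_1)\,|\delta|+O(\delta^2).
\end{equation}
The first term is smooth and symmetric, so it contributes $O(\delta^2)$ to the left-hand side of Eq.~(\ref{cusp}). This proves (ii). The last assertion follows from (i), (ii) and the openness of the two phases. \hfill$\square$

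\section{Discussion}

\subsection{Magnetization curve and spin-glass behavior}

On an interval $I$ as in Theorem~\ref{main}, the limit process $\mathcal W$ has a mean-square derivative $\mathcal M$, with covariance $\Delta$. It describes the fluctuation of the total magnetization $M_N=dW_N/dh$ on the scale $\sqrt N$, after averaging over small windows of the field. At a broken field, Eq.~(\ref{cusp}) gives, as $\epsilon\downarrow0$,
\[
\epsilon^{-1/2}\big(\mathcal M(h+\epsilon s)-\mathcal M(h)\big)\longrightarrow\sqrt{A(h)}\,B_s
\]
in finite-dimensional distributions, where $B$ is a two-sided Brownian motion. The cusp can also be detected in the centered magnetization curve of a single large sample.

\begin{corollary}
Let $J\subset(0,\infty)$ be a compact interval containing no AT field. Divide it into $n$ equal windows, and let $\overline M_j$ be the average of $M_N-\E M_N$ over the $j$th window. As $N\to\infty$ and then $n\to\infty$,
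\begin{equation}
\frac1N\sum_{j=1}^{n-1}\big(\overline M_{j+1}-\overline M_j\big)^2\longrightarrow
\begin{cases}\frac23\int_JA(h)\,dh>0,& J\text{ broken},\\[2pt] 0,& J\text{ stable},\end{cases}
\end{equation}
in probability.
\end{corollary}

\emph{Proof.} Let $\epsilon=|J|/n$, and let $h_j$ be the division points. By Theorem~\ref{cov}, the variables $N^{-1/2}(\overline M_{j+1}-\overline M_j)$ converge jointly to the Gaussian variables
\[
D_j=\epsilon^{-1}\big(\mathcal W(h_j+\epsilon)-2\mathcal W(h_j)+\mathcal W(h_j-\epsilon)\big).
\]
In the stable case, $\E D_j^2=O(\epsilon^2)$ and the sum tends to zero. In the broken case, the second difference of $|\delta|^3$ in both arguments equals $8\epsilon^3$. Hence $\E D_j^2=\frac23A(h_j)\epsilon+O(\epsilon^2)$. For $|j-l|\ge2$ we have $\E D_jD_l=O(\epsilon^2)$, because $W_2$ is smooth on each closed half of $J\times J$. So $\sum_jD_j^2$ has the stated limiting mean, and its variance $2\sum_{j,l}(\E D_jD_l)^2$ is $O(\epsilon)$. \hfill$\square$

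This roughness is distinct from the jumps of the magnetization studied in Ref.~\cite{LMW2}. Those occur for field differences of order $N^{-1/2}$, whereas our windows do not shrink with $N$.

\subsection{Renormalization group}

Theorem~\ref{main} confirms, for the SK model, the scenario proposed in Ref.~\cite{MT}. In the stable phase, Eq.~(\ref{stableb}) shows that $\partial_{h_1}\partial_{h_2}\Delta$ contains, on the diagonal, the term $3\beta^2\|w_h\|^4/\lambda$. This is the replicon pole that announces the cusp. Beyond the instability, the two-replica equation keeps its form, provided that $\tanh$ is replaced by the Parisi function $f_h$. The cusp then survives because the Parisi solution remains marginal, which is the mechanism found for manifolds in Refs.~\cite{LW,LMW}. It occurs at positive temperature, and its exponent is one throughout the spin-glass phase in a positive field.

The analysis has definite limits. It does not determine the singularity at zero field or exactly on the AT line. It gives the covariance of window averages of $M_N$, and we do not claim that $N^{-1}\Cov(M_N(h_1),M_N(h_2))$ converges pointwise. The equivalence also uses the absence of a gap above the lowest overlap, which is part of (d). For a solution that is broken but not marginal there, the calculation of Ref.~\cite{LMW} leads one to expect no cusp. Finally, the corresponding question for short-range spin glasses is not addressed by these arguments.

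\appendix

\section{Bound for the coupled free energy}

We derive Eq.~(\ref{GT}), with the choice of parameters used for small overlaps in Ref.~\cite{Chen14}. The starting point is the two-dimensional Guerra-Talagrand bound (Ref.~\cite{TalBook}, section 15.7; Ref.~\cite{Chen17}, Theorem 3), which we state for the present model.

Put $t_{11}=t_{22}=1$ and $t_{12}=t_{21}=t$. Choose $0=x_0<\dots<x_k=1$ and symmetric $2\times2$ matrices $Q_0=0,\dots,Q_{k+1}$, the last having diagonal entries $1$ and off-diagonal entries $u$. Assume that $\beta^2t_{jl}(Q_{r+1}^{jl}-Q_r^{jl})$ is the covariance of a centered Gaussian vector $\zeta_r$, and take these vectors independent. For $\eta\in\mathbb R$, let
\[
Y_{k+1}=\ln\sum_{\varepsilon_1,\varepsilon_2=\pm1}\exp\Big[\sum_j\varepsilon_j\Big(h_j+\sum_r\zeta_r^j\Big)+\eta\,\varepsilon_1\varepsilon_2\Big].
\]
Define $Y_r=x_r^{-1}\ln\E_{\zeta_r}e^{x_rY_{r+1}}$ for $r\ge1$, and $Y_0=\E Y_1$. Then the left-hand side of Eq.~(\ref{GT}) is at most
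\begin{equation}
Y_0-\eta u-\frac{\beta^2}{4}\sum_{r=0}^kx_r\sum_{j,l}t_{jl}\big[(Q_{r+1}^{jl})^2-(Q_r^{jl})^2\big].
\label{GTgen}
\end{equation}

Take $x_r=r/k$. For $1\le r\le k$, take $Q_r^{12}=u$ and $Q_r^{jj}=\inf\{s:\alpha_{h_j}(s)>(r-1)/k\}$. Then $Q_1^{jj}=q_j$, and the first increment is a covariance because $|u|\le\bar q$. All later increments are diagonal. The step function equal to $x_r$ on $[Q_r^{jj},Q_{r+1}^{jj})$ is within $1/k$ of $\alpha_{h_j}$.

At $\eta=0$, the recursion for $r\ge1$ splits into two one-replica Parisi recursions. So $Y_1$ is the sum of their solutions, and $\partial_\eta Y_1$ is the product of their $x$-derivatives. Thus, as $k\to\infty$, expression (\ref{GTgen}) at $\eta=0$ tends to $p(h_1)+p(h_2)$, and its $\eta$-derivative there tends to $\psi(tu)-u$.

For every $\eta$, we have $\partial_\eta^2Y_{k+1}=1-(\partial_\eta Y_{k+1})^2$. At each step of the recursion, the second derivative is averaged with a probability weight and increased by $x_r\le1$ times the variance of the first derivative. By induction, $\partial_\eta^2Y_r\le1-(\partial_\eta Y_r)^2\le1$. Letting $k\to\infty$ gives the upper bound
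\[
p(h_1)+p(h_2)+\eta\,\big(\psi(tu)-u\big)+\eta^2/2 .
\]
The choice $\eta=u-\psi(tu)$ proves Eq.~(\ref{GT}).

\section{Analytic dependence on the parameters}

Consider the function $\alpha$ built from $\omega=(a,q_-,q_+)$ in section IV A. Above $q_+$, Eq.~(\ref{PDE}) gives $\Phi'=\tanh x$. Below $q_-$, the diffusion has no drift. Only the middle interval needs attention.

Put $L=q_+-q_-$, $c=\beta\sqrt L$ and $U(\tau,\xi)=c\,\Phi'(q_-+L\tau,c\xi)$. Let $\pi(\tau,\cdot)$ be the density of $X_{q_-+L\tau}/c$. With $P_\tau=e^{\tau\partial_\xi^2/2}$, these functions solve
\begin{align}
U(\tau)&=P_{1-\tau}U(1)+\frac12\int_\tau^1a(\tau')\,\partial_\xi P_{\tau'-\tau}\big[U(\tau')^2\big]\,d\tau',\label{U}\\
\pi(\tau)&=P_\tau\pi(0)-\int_0^\tau a(\tau')\,\partial_\xi P_{\tau-\tau'}\big[U(\tau')\pi(\tau')\big]\,d\tau'.\label{pi}
\end{align}
Here $U(1,\xi)=c\tanh(c\xi)$, and $\pi(0)$ is the Gaussian density with mean $h/c$ and variance $q_-/L$.

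Fix any $k\ge3$. Let $\mathcal B_k$ be the Banach algebra of functions whose derivatives up to order $k$ are bounded and uniformly continuous. By (a), $U\in C([0,1];\mathcal B_k)$, and $\pi\in C([0,1];L^1)$. The data $U(1)\in\mathcal B_k$ and $\pi(0)\in L^1$ are analytic in $(q_-,q_+,h)$. Indeed, their formulas are holomorphic, and locally bounded in these norms, for nearby complex values of the parameters.

On both spaces, $\partial_\xi P_\tau$ has operator norm at most $\tau^{-1/2}$. Equation (\ref{U}) is polynomial in $(U,a,U(1))$. Its derivative in $U$ is the identity minus a Volterra operator with kernel $O(|\tau-\tau'|^{-1/2})$, and is therefore invertible. The same Volterra estimate gives uniqueness of bounded solutions. By the analytic implicit function theorem, $U$ is analytic in $\omega$. The same argument for the linear equation (\ref{pi}) shows that $\pi$ is analytic in $(\omega,h)$.

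Up to powers of $c$, the moments $\Gamma,\Gamma',F,G$ are integrals against $\pi$ of polynomials in $U$ and its $\xi$-derivatives. They are thus analytic maps into $C[0,1]$. By Eq.~(\ref{Ito2}), so are the $\tau$-derivatives of $F$ and $G$. Since $G>0$, the ratio $F/2G$ is analytic with values in $C^1[0,1]$, and $\mathcal F$ is analytic.

Along the Parisi branch,
\begin{equation}
m_h(z)=\frac1c\,U\Big(0,\frac{h+\beta\sqrt{q_-}\,z}{c}\Big).
\label{mh}
\end{equation}
Since $k$ is arbitrary, this is smooth in $(h,z)$, and each derivative has polynomial growth in $z$, locally uniformly in $h$.

\end{document}
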